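\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}

\def\P#1{\mathrm{\bf P}\left\{#1\right\}}
\def\E#1{\mathrm{\bf E}\left[#1\right]}
\def\I#1{\mathbf{1}\{#1\}}
\newcommand{\Psym}{\Phi_{\mathrm{sym}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Slow Servers as Memory: The Limits of Stateless Idle/Busy Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JIQ-($d_F,d_S$) policies of Gardner, Abdul Jaleel, Wickeham, and Doroudi ask a few fast and slow servers whether they are idle, dispatch the job, and remember nothing. We study how far they can be improved without giving the dispatcher memory or queue lengths. We assume exponential service times and allow any fixed querying rule that queries no fast server disproportionately often.

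The improvement can be polynomial in the speed ratio $r$, because a job sent to a slow server leaves a bit that later jobs can read. Suppose there are $m$ slow servers per fast server, with $\ln^2 r\le m\le r$, and the arrival rate equals the capacity of the fast servers. In a large system the optimal mean response time is then $\Theta(\max\{r^{1/2}m^{-1/4},r^{2/5}\})$ fast service times. Four queries per job attain this order, and no larger constant number beats it. Every symmetric policy, including JIQ-($d_F,d_S$), needs $\Omega(\max\{r/m,r^{1/2}\})$. We prove matching bounds throughout an interval of loads around this point. For fixed $m\ge4$, we show that three queries suffice for a polynomial improvement and that two do not. No result assumes asymptotic independence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A dispatcher that keeps no state is attractive in a large system, since it can be replicated without coordination. It is cheaper still if it needs only one bit from each server that it queries. Gardner et al.~\cite{gardner} showed that such dispatchers can perform well when server speeds differ. Their JIQ-($d_F,d_S$) policy samples $d_F$ fast and $d_S$ slow servers, learns which are idle, and chooses among them using two tuned probabilities. They point out that the space of heterogeneity-aware policies is much larger than the families they optimize over.

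In that work, slow servers are a source of extra capacity. Our starting point is that they are also a storage medium. If fast servers are $r$ times faster, then a job placed on an idle slow server changes that server's reply for about $r$ fast service times. If the slow server is always queried together with one particular fast server, its reply can record that the fast server recently ran out of work. Later jobs can then refill that queue. Sampling the two classes independently destroys this information.

We show that this mechanism reduces mean response time by a power of $r$, and we determine the power when there are at least $\ln^2r$ slow servers per fast server. The exponents come from a tradeoff between the fraction $x$ of time that fast servers idle and their mean queue length $L$. Symmetric policies obey the M/M/1 relation $xL=\Omega(1)$. We prove that every stateless idle/busy policy whose queries are spread over the fast servers obeys
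\begin{equation}
\label{eq:tradeoff}
x\left(L+L^4/r\right)=\Omega(1).
\end{equation}
Informally, a queue whose length is hidden must empty once every $L^2$ time units. In that time the slow servers' replies can shift its arrival rate by only about $L^2/r$. Each emptying therefore costs about $\min\{L,r/L^2\}$ units of idleness. When the arrival rate equals the fast capacity, idleness forces jobs onto slow servers and adds $rx$ to the mean response time. Balancing $L$ against $rx$ gives $r^{1/2}$ for symmetric policies and $r^{2/5}$ under (\ref{eq:tradeoff}). We construct a policy that attains the smaller order when there are enough slow servers. It queries at most two fast and two slow servers per job, the budget used in most of the experiments in~\cite{gardner}.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the system and the policy classes. Section~\ref{sec:analysis} proves the lower bounds and then gives the construction. Section~\ref{sec:comparison} compares the resulting orders, and Section~\ref{sec:conclusion} lists what remains open.

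\section{Related Work}
\label{sec:related}

Power-of-$d$ dispatching was first analyzed for identical servers~\cite{mitz,vdk}. The work closest to ours is~\cite{gardner} and its extension by Abdul Jaleel et al.~\cite{jaleel}. The latter optimizes jointly over static symmetric querying rules and over assignment rules that use class and idleness information, assuming asymptotic independence. Its authors remark that symmetry may exclude better policies. Theorem~\ref{thm:sym} applies to their entire idleness-based family with two classes, and Theorem~\ref{thm:upper} shows that the excluded policies can be better by an unbounded factor. Both papers also consider rules that read queue lengths, such as JSQ-($d_F,d_S$). Our lower bounds do not apply to those rules.

Memory at the dispatcher is known to be valuable. Join-Idle-Queue stores the identities of idle servers~\cite{lu,stolyar}, and power-of-$d$ policies improve when they store past replies~\cite{anselmi}. Gamarnik, Tsitsiklis, and Zubeldia~\cite{gtz} prove that delay cannot vanish under symmetric policies with logarithmic memory and a linear message rate on identical servers. Our dispatcher has no memory, our main lower bound does not assume symmetry, and we seek the order of growth of the delay in $r$.

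Two general ideas behind our construction come from elsewhere. V\"ocking~\cite{vocking} showed that asymmetry can help randomized load balancing. The idea that a memoryless controller can pass information to its future self through the controlled system appears in Witsenhausen's counterexample~\cite{wits} and in work on policies with external memory~\cite{peshkin}. We are not aware of an earlier use of slow servers for this purpose. The classical slow server problem~\cite{lin} treats them only as capacity. Our stationary estimates use standard drift arguments~\cite{hajek,mt}.

\section{Model}
\label{sec:model}

We use the system of~\cite{gardner}. There are $k_F\ge2$ fast servers and $k_S=mk_F$ slow servers, each with its own first-come first-served queue. We choose the time unit so that service times are exponential with rate $1$ on fast servers and rate $1/r$ on slow servers. Jobs arrive as a Poisson process with rate $\alpha k_F$ and are dispatched immediately. In the notation of~\cite{gardner}, $m=q_S/q_F$, $\alpha=\lambda/(\mu_Fq_F)$, and our response times are theirs multiplied by $\mu_F$. Throughout we assume
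\begin{equation}
\label{eq:window}
4\le m\le r,\qquad |\alpha-1|\le \frac{m}{2r}.
\end{equation}
Thus the fast servers are a minority holding at least half of the capacity. The arrival rate differs from their capacity by at most half of the slow capacity. In particular, $1/2\le\alpha\le3/2$.

\begin{definition}
A \textbf{stateless idle/busy policy with $d$ queries} handles each arrival as follows.
\begin{itemize}
\item It draws a set $Q$ of at most $d$ servers from a fixed distribution, independently of the past.
\item It learns which servers in $Q$ are idle.
\item It sends the job to a server in $Q$, drawn from a distribution that depends only on $Q$ and the replies.
\end{itemize}
The policy is \textbf{balanced} if $\P{j\in Q}\le d/k_F$ for every fast server $j$. It is \textbf{symmetric} if it is invariant under all permutations of the fast servers.
\end{definition}

From now on, ``policy'' means a policy of this kind. Symmetric policies are balanced, and JIQ-($d_F,d_S$) is symmetric with $d=d_F+d_S$. A balanced policy queries each fast server at rate at most $D=2d$.

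The queue lengths form a Markov chain that can reach the empty state from every state, so there is at most one stationary distribution. We write $\E{T}$ for the stationary mean response time, and set $\E{T}=\infty$ if there is no stationary distribution. We write $G$ for the generator of the chain under discussion. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\section{Analysis}
\label{sec:analysis}

Consider any policy with $\E{T}<\infty$. Let $N_j$ be the number of jobs at fast server $j$, and let $a_j$ be the arrival rate to $j$ as a function of the system state. Define
\[
x_j=\P{N_j=0},\qquad x=\frac1{k_F}\sum_jx_j>0,\qquad L=1+\frac1{k_F}\sum_j\E{N_j}.
\]
By flow balance, the slow servers receive jobs at rate $w=\alpha-1+x$ per fast server. Since $0\le w\le m/r$,
\[
x\in J:=\left[(1-\alpha)^+,\ 1+m/r-\alpha\right].
\]
On average $rwk_F$ slow servers are busy. Little's Law gives $\alpha\E{T}\ge L-1+rw$, and $\E{T}\ge1$, so
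\begin{equation}
\label{eq:little}
(1+\alpha)\E{T}\ge L+r(\alpha-1+x).
\end{equation}
Our results are stated in terms of
\begin{align*}
\Psym&=\inf_{y\in J}\left\{1/y+r(\alpha-1+y)\right\},\\
\Phi&=\inf_{y\in J}\left\{\min\left\{1/y,\ (r/y)^{1/4}\right\}+r(\alpha-1+y)\right\}.
\end{align*}
The right endpoint of $J$ lies between $m/(2r)$ and $3m/(2r)$. Hence $\Psym\ge\Phi\ge2/3$.

\subsection{Symmetric Policies}

We first show that, for fixed $d$, symmetric policies improve on well-tuned random routing by at most a constant factor.

\begin{theorem}
\label{thm:sym}
Under (\ref{eq:window}), every symmetric policy with $d$ queries has $\E{T}\ge c\Psym$. Some symmetric policy with one query has $\E{T}\le C\Psym$.
\end{theorem}

\begin{proof}
By averaging over pairs, there are fast servers $i\ne j$ with $\E{N_i+N_j}\le4L$ and $x_i+x_j\le4x$. Let $B=\lceil8L\rceil$. Let $g(z)=z^2$ for $|z|\le B$ and $g(z)=2B|z|-B^2$ otherwise. This function is convex and $2B$-Lipschitz.

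When both servers are busy, symmetry gives $a_i=a_j$. The difference $N_i-N_j$ then moves up and down at the same rate $1+a_i$, so $Gg(N_i-N_j)\ge2\cdot\I{|N_i-N_j|<B}$. In all other states, $Gg(N_i-N_j)\ge-2B(2D+2)$. The stationary mean of $Gg$ is zero, and $\P{|N_i-N_j|\ge B}\le1/2$. Therefore
\[
1/2-4x\le4xB(2D+2),
\]
which gives $xL\ge c$. The lower bound follows from (\ref{eq:little}).

For the upper bound, take $0<\xi\le m/(8r)$. Send jobs to each fast server at rate $\min\{\alpha,1-\xi\}$ and spread the rest uniformly over the slow servers. Every queue is M/M/1, and the slow queues have load at most $5/8$. Hence
\begin{equation}
\label{eq:random}
\alpha\E{T}\le1/\xi+3r(\alpha-1+\xi)^+.
\end{equation}
For each positive $y\in J$ we may take $\xi=y/12$.
\end{proof}

\subsection{Balanced Policies}

Without symmetry, each fast server can have its own fluctuating arrival rate. The next lemma limits what such a rate can achieve if it is well approximated by a slowly varying one.

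\begin{lemma}
\label{lem:lower}
Consider a balanced policy in steady state and a fast server $j$. Let $\Lambda\ge\max\{1,\E{N_j}\}$ be finite, and let $b$ be a bounded function of the system state. Let $v$ be the expected total variation of $b$ per unit time, and let $\varepsilon=x_j+\E{|a_j-b|}$. Then
\[
\varepsilon\left(\Lambda+\Lambda^4v\right)\ge c.
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1/\Lambda$, and we drop the subscript $j$ from $N_j$ and $a_j$. Generate the services at $j$ from a rate-$1$ Poisson process $\Pi$ of potential completions. Let $I(t)$ count the points of $\Pi$ up to time $t$ that find $j$ idle, so that $\E{I(t)}=x_jt$. Then
\begin{equation}
\label{eq:path}
N(t)=N(0)+\int_0^t(a-1)+M(t)+I(t),
\end{equation}
where $M$ is the compensated arrival process at $j$ minus the compensated process $\Pi$. The martingale $M$ has jumps $\pm1$ at total rate $1+a\in[1,D+1]$. Put $B=\lceil8\Lambda\rceil$ and $\tau=64B^2$. Let $\sigma$ be the first time $t\ge0$ at which $j$ is idle.

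\emph{Step 1: the server empties.} Run a second system from the same initial state with the same random inputs, in which $j$ always replies ``busy.'' The number $A'$ of jobs that it sends to $j$ by time $\tau$ does not involve $\Pi$, so $(N(0),A')$ is independent of $\Pi(\tau)$. On $\{\sigma>\tau\}$ the two systems agree, and $N(\tau)=N(0)+A'-\Pi(\tau)$. No value of $\Pi(\tau)$ has probability greater than $\tau^{-1/2}$. Therefore
\[
\P{\sigma>\tau}\le\P{N(\tau)\ge B}+B\tau^{-1/2}\le1/4.
\]

\emph{Step 2: the approximating rate stays low.} Let $\beta^*=\sup_{t\le2\tau}(b(t)-1)^+$. A function exceeds its time average by at most its total variation. Writing $\mathrm{TV}$ for the total variation of $b$ on $[0,2\tau]$, we get from (\ref{eq:path}) that
\[
\beta^*\le\mathrm{TV}+\frac1{2\tau}\left(N(2\tau)+|M(2\tau)|+\int_0^{2\tau}|a-b|\right).
\]
Since $\E{M(2\tau)^2}\le2(D+1)\tau$ and $\varepsilon\le1/\Lambda$, it follows that $\E{\beta^*}\le C(\Lambda^2v+1/\Lambda)$.

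\emph{Step 3: emptying is costly.} For $s\ge1$, let $\Delta=M(\sigma+s)-M(\sigma)$. Given the history up to $\sigma$, it has mean zero, second moment in $[s,(D+1)s]$, and fourth moment at most $Cs^2$. H\"older's inequality in the form $\E{\Delta^2}\le\E{|\Delta|}^{2/3}\E{\Delta^4}^{1/3}$ shows that its negative part $\Delta^-$ has conditional mean at least $c_1\sqrt s$. Here $c_1\in(0,1]$ depends only on $d$.

By Step 2 and Markov's inequality, we can choose $\beta=C(\Lambda^2v+1/\Lambda)\ge1/\Lambda$ such that
\[
\P{\beta^*>\beta}\le\frac{c_1^2}{16(D+1)}.
\]
Set $s=(c_1/(4\beta))^2$, which is at most $\tau$.

Suppose first that $s\ge1$. On $\{\sigma\le\tau,\ \beta^*\le\beta\}$, equation (\ref{eq:path}) and $N(\sigma+s)\ge0=N(\sigma)$ imply
\[
I(2\tau)+\int_0^{2\tau}|a-b|\ \ge\ \Delta^--\beta s.
\]
The left side is always nonnegative and has mean $2\tau\varepsilon$. Using Step 1, and the Cauchy--Schwarz inequality on $\{\beta^*>\beta\}$, we obtain
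\[
2\tau\varepsilon\ge\tfrac34c_1\sqrt s-\tfrac14c_1\sqrt s-\beta s=\frac{c_1^2}{16\beta}.
\]
If instead $s<1$, then $\beta>c_1/4$. The server stays idle for one time unit after $\sigma$ with probability at least $e^{-D}$, so $2\tau\varepsilon\ge\frac34e^{-D}\ge c/\beta$. In both cases $\varepsilon\tau\beta\ge c$, which is the claim.
\end{proof}

\begin{theorem}
\label{thm:lower}
Under (\ref{eq:window}), every balanced policy with $d$ queries has $\E{T}\ge c\Phi$. Every balanced policy with two queries has $\E{T}\ge c\Psym$.
\end{theorem}

\begin{proof}
Let $b_j$ be the rate at which jobs would be sent to $j$ if all fast servers replied ``busy'' and all slow servers replied truthfully. Only query sets that contain an idle fast server contribute to $a_j-b_j$, and each such set contributes for at most $d$ values of $j$. Because the policy is balanced,
\begin{equation}
\label{eq:error}
\sum_j\E{|a_j-b_j|}\le d\sum_{i\ \mathrm{fast}}\alpha k_F\P{i\in Q}x_i\le dDk_Fx.
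\end{equation}
A slow server $i$ becomes idle at rate at most $1/r$, so in steady state it changes its reply at rate at most $2/r$. Each change moves $b_j$ by at most $\alpha k_F\P{i,j\in Q}$. Summing over $i$ shows that the expected variation of $b_j$ per unit time is at most $2dD/r$.

By averaging, some $j$ has $\E{N_j}\le2L$ and $x_j+\E{|a_j-b_j|}\le2(1+dD)x$. Lemma~\ref{lem:lower} now gives $x(L+L^4/r)\ge c$, which is (\ref{eq:tradeoff}). Hence $L\ge c\min\{1/x,(r/x)^{1/4}\}$, and (\ref{eq:little}) proves the first claim.

For $d=2$ we use a constant approximation instead. Let $b_j$ be the rate of query sets whose only fast server is $j$, plus the rate at which $j$ would be chosen from sets of two fast servers if both were busy. Sets of the first kind contribute to $a_j-b_j$ only when the job goes to a slow server. Sets of the second kind are bounded as in (\ref{eq:error}). Thus $\sum_j\E{|a_j-b_j|}\le k_F(w+dDx)$. Averaging and applying Lemma~\ref{lem:lower} with $v=0$ gives $L\ge c/(x+w)$.

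Let $y=\min\{x+w,\max J\}\in J$. Since $x+w\le5m/(2r)$, we have $y\ge(x+w)/5$. Also $\alpha-1+y\le2w$. Therefore $\Psym\le5/(x+w)+2rw\le C\E{T}$.
\end{proof}

\subsection{A Fast Server with Flags}
\label{sec:station}

We now turn to the construction, beginning with one fast server in isolation. When it idles, we would like to send it a burst of about $K$ extra jobs. A single slow server can time such a burst, but the burst then lasts about $r$ time units. To obtain shorter bursts we use two slow servers, one to start the burst and one to stop it.

A \emph{flag} is an ordered pair of slow servers, each holding at most one job. It is \emph{ready}, \emph{on}, \emph{spent}, or \emph{clearing} when its job counts are $(0,0)$, $(1,0)$, $(1,1)$, or $(0,1)$, respectively. Fix an integer $n\ge1$ and positive reals $u$ and $K$ with
\begin{equation}
\label{eq:params}
u\le\frac1{12n},\qquad\frac4u\le K\le ur,\qquad4(n-1)K\le ur.
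\end{equation}
Put $\gamma=u/K-1/r\ge0$ and $a_0=1-1/K-nK/r>1/2$.

\begin{definition}
A \textbf{station} consists of a fast server and $n$ flags. A job \textbf{offered} to a flag is handled as follows, the alternatives being mutually exclusive.
\begin{itemize}
\item It goes to the fast server with probability $\left(u\I{\text{flag on}}+\frac Kr\I{\text{flag not spent}}\right)/(3u)$.
\item If the flag is ready and the fast server is idle, it goes to the flag's first server with probability $1/(3n)$.
\item If the flag is on, it goes to the flag's second server with probability $\gamma/(3u)$.
\item Otherwise the offer is declined.
\end{itemize}
In an \textbf{isolated station}, each flag receives offers at rate $3u$, and the fast server also receives jobs directly at rate $a_0$. All of these streams are independent Poisson processes.
\end{definition}

The probabilities sum to at most one because $K/r\le u$ and $\gamma\le u$. Let $N$ be the number of jobs at the fast server. Let $R$, $Y$, $U$, and $V$ be the numbers of ready, on, spent, and clearing flags. In an isolated station the fast server receives jobs at rate
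\begin{equation}
\label{eq:rate}
a=1-\frac1K+uY-\frac KrU.
\end{equation}
A ready flag turns on at rate $(u/n)\I{N=0}$, and an on flag becomes spent at rate $\gamma$. Slow completions cause four more transitions, each at rate $1/r$: on to ready, spent to on, spent to clearing, and clearing to ready. The transition from spent to on starts an unwanted burst. The last term of (\ref{eq:rate}) cancels such bursts on average.

\begin{lemma}
\label{lem:station}
Under (\ref{eq:params}), an isolated station has a unique stationary distribution, and $\E{N}\le8K$. Let $X=\P{N=0}$, and let $a_*$ be the mean rate at which jobs enter the station, including its flags. Then $1-X\le a_*<1$. Moreover,
\[
X\le\frac6{uK^2}\quad\text{if }\gamma=0,\qquad\qquad X\le\frac6{uK^2}+e^{-n/128}\quad\text{if }K^2\ge\frac{400r}n.
\]
\end{lemma}

\begin{proof}
Let $Z=N+KY$. A flag leaves the on state at total rate $u/K$, so
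\begin{equation}
\label{eq:GZ}
G(KY)=\frac{Ku}nR\,\I{N=0}+\frac KrU-uY,\qquad
GZ=-\frac1K+\left(1+\frac{Ku}nR\right)\I{N=0}.
\end{equation}
The jumps and rates are bounded, and the drift of $Z$ is $-1/K$ outside a finite set. Hence there is a stationary distribution with all moments finite. It is unique because the empty state is always reachable.

\emph{Flow balance.} Let $\varphi=(u/n)\E{R\,\I{N=0}}\le uX$ be the rate at which ready flags turn on. Taking means in (\ref{eq:GZ}) gives $X+K\varphi=1/K$, so $\varphi\le1/K^2$.

Let $\psi=(u/K)\E{Y}$ be the rate at which flags leave, and hence enter, the on state. Flags become spent at rate $\gamma\E{Y}\le\psi$, and half of the exits from the spent state lead back to on. Therefore $\psi\le\varphi+\psi/2$, and so
\[
\psi\le2\varphi\le2/K^2.
\]
Finally, $a_*=1-X+\varphi+\gamma\E{Y}$, and $\varphi+\gamma\E{Y}\le3uX<X$. This proves the bounds on $a_*$.

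\emph{Idleness during bursts.} If $Y\ge1$ then $U\le n-1$, so (\ref{eq:params}) and (\ref{eq:rate}) give $a\ge1+u/2$. Let $\rho=1/(1+u/2)$ and consider the function $Y\rho^N$. When $N>0$, transitions of $N$ contribute $Y\rho^N(1-\rho)(1/\rho-a)\le0$ to its drift. When $N=0$, they contribute $-Ya(1-\rho)\le-Yu/2$. Transitions of the flags contribute at most $\psi$ in the mean. Hence
\begin{equation}
\label{eq:burst}
\E{Y\I{N=0}}\le\frac{2\psi}u\le\frac4{uK^2}.
\end{equation}

\emph{Mean queue length.} The squared jumps of $Z$ accumulate at mean rate at most $2+2K^2\psi\le6$. When $N=0$ we have $Z=KY$. Thus $\E{GZ^2}=0$, together with (\ref{eq:GZ}), (\ref{eq:burst}), and $Ku\ge4$, gives
\[
\frac2K\E{Z}\le6+2K(1+Ku)\E{Y\I{N=0}}\le16.
\]

\emph{Idle probability.} Let $F=\{N=0,\ Y=0,\ U+V>n/2\}$. If $N=0$, then either $Y\ge1$, or $R\ge n/2$, or $F$ occurs. Therefore
\[
X\le\frac4{uK^2}+\frac{2\varphi}u+\P{F}\le\frac6{uK^2}+\P{F}.
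\]
If $\gamma=0$, then no flag is spent or clearing in steady state, so $\P{F}=0$.

Now suppose $K^2\ge400r/n$. Let $s=1/8$ and consider the bounded function
\[
W=\exp\left(s\left(\tfrac34U+\tfrac14V-N/K\right)\right).
\]
Using $e^z-1\le z+z^2$ for $|z|\le1$, along with $a\le2$ and $\gamma\le u/K$, we find
\begin{align*}
\frac{GW}{sW}&\le\left(\frac1{K^2}-\frac{uY}K+\frac Ur+\frac{3s}{K^2}\right)
+\frac{uY}K\left(\frac34+\frac{9s}{16}\right)
+\frac Ur\left(-\frac54+\frac{13s}{16}\right)
+\frac Vr\left(-\frac14+\frac s{16}\right)\\
&\le\frac2{K^2}-\frac{U+V}{8r}.
\end{align*}
The four terms come from the fast server and from the on, spent, and clearing flags. The last expression is always at most $n/(200r)$, and it is at most $-n/(200r)$ when $U+V\ge n/12$. So $\E{GW}=0$ implies
\[
\E{W\I{U+V\ge n/12}}\le\E{W\I{U+V<n/12}}\le e^{sn/16}.
\]
On $F$ we have $W\ge e^{sn/8}$. Hence $\P{F}\le e^{-sn/16}=e^{-n/128}$.
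\end{proof}

\subsection{From One Station to the Whole System}

In the real system, a job accepted by one station is lost to another. A burst could therefore empty other queues and set off further bursts. We prevent this feedback by arranging the servers in layers, each of which takes jobs only from the next.

Let $\theta$ be the rate at which a station accepts offers, as a function of its state, so that $0\le\theta\le3un\le1/4$. Let $\bar\theta$ be its stationary mean in an isolated station. Then $a_*=a_0+\bar\theta$. For an integer $h\ge3$, put
\[
\alpha_1=a_0,\qquad\alpha_2=\dots=\alpha_{h-1}=a_*,\qquad\alpha_h=\tfrac12,\qquad\alpha'=\frac1h\sum_{\ell=1}^h\alpha_\ell.
\]

\begin{definition}
The \textbf{flag policy} forms $h$ layers of $\kappa=\lfloor k_F\min\{1,\alpha/\alpha'\}/h\rfloor$ fast servers each, and leaves any other fast servers unused. Each server in layers $1,\dots,h-1$ has $n$ flags of its own. Arrivals are split at random so that each server in layer $\ell$ is the \textbf{home} of a stream of rate $\alpha_\ell$.
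\begin{itemize}
\item A job whose home is in layer $\ell\ge2$ is offered, with probability $3un/\alpha_\ell$, to a uniformly chosen flag in layer $\ell-1$.
\item A job with a home goes there unless it is offered and accepted.
\item A job without a home goes to a uniformly chosen slow server that belongs to no flag.
\end{itemize}
\end{definition}

An offer queries the home server, the two servers of the flag, and the fast server that owns the flag. If $\gamma=0$ we omit the flag's second server, which is never used, and three queries suffice. Each fast server is queried at rate at most $5/4$, hence with probability at most $2.5/k_F$. The policy is therefore balanced in both cases.

\begin{lemma}
\label{lem:layers}
Assume (\ref{eq:window}) and (\ref{eq:params}). Suppose that a station uses at most $m/4$ slow servers and that $X<\xi\le m/(8r)$. Then for some $h$ the flag policy is stable for all large $k_F$, and
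\[
\limsup_{k_F\to\infty}\alpha\E{T}\le9K+6r(\alpha-1+\xi)^+.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:station}, $\alpha'\ge1-X-1/h$, so we can fix $h$ with $\alpha'\ge1-\xi$. The rate of jobs without a home, per fast server, tends to $(\alpha-\alpha')^+\le(\alpha-1+\xi)^+\le5m/(8r)$. These jobs feed at least $3k_S/4$ M/M/1 queues, whose limiting load is at most $5/6$. In the limit these queues hold at most $6r(\alpha-1+\xi)^+$ jobs per fast server.

A server in layer $h$ has arrival rate at most $1/2$ and so holds at most one job on average. The flags of a station hold at most $2n\le K$ jobs. It remains to prove stability, and to show that mean queue lengths in layers $1,\dots,h-1$ converge to that of an isolated station.

Let $\Theta_\ell$ and $\bar Y_\ell$ be the averages of $\theta$ and $Y$ over layer $\ell$. Every flag receives offers at rate exactly $3u$. The stations in layer $1$ are independent isolated stations. For $1<\ell<h$, a station in layer $\ell$ has the transition rates of an isolated station, except that $a_0$ is replaced by
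\begin{equation}
\label{eq:perturb}
a_*-\Theta_{\ell-1}=a_0+(\bar\theta-\Theta_{\ell-1}).
\end{equation}

\emph{Stability and moments.} For a server $j$ in such a layer, let $Z_j=N_j+KY_j+K(n-\bar Y_{\ell-1})$. Every station has $\theta\ge uY+(K/r)(n-U)$. By (\ref{eq:GZ}), this gives $\Theta_{\ell-1}+G(K\bar Y_{\ell-1})\ge nK/r$. Thus, whenever $N_j>0$,
\[
GZ_j=a_*-\Theta_{\ell-1}+\frac{nK}r-1-G(K\bar Y_{\ell-1})\le a_*-1<0.
\]
In layer $1$ use $Z_j=N_j+KY_j$, and in layer $h$ use $Z_j=N_j$. When $N_j>0$, their drifts are at most $-1/K$ and $-1/2$.

In every layer, $Z_j\le2nK$ when $N_j=0$, and the jumps of $Z_j$ have size at most $K$. The sum of the jump sizes weighted by their rates is bounded uniformly in $\kappa$. Hence $GZ_j^3\le-\delta Z_j^2+C'$, where $\delta>0$ and $C'$ do not depend on $\kappa$. Foster's criterion applied to $\sum_jZ_j^3$ gives stability, and the same drift inequality gives $\E{N_j^2}\le\E{Z_j^2}\le C'/\delta$.

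\emph{Convergence.} Let $\pi$ be the stationary law of an isolated station. We show by induction on $\ell<h$ that, as $\kappa\to\infty$, the joint stationary law of two stations in layer $\ell$ tends to $\pi\otimes\pi$. This holds for $\ell=1$.

Suppose it holds for $\ell-1$. Stations within a layer are exchangeable and $\theta$ is bounded, so $\Theta_{\ell-1}\to\bar\theta$ in mean square. Let $G_2$ be the generator of two independent isolated stations, and let $f$ be a finitely supported function of two stations in layer $\ell$. No transition changes two stations, so (\ref{eq:perturb}) gives
\[
|\E{G_2f}|=|\E{G_2f-Gf}|\le4\|f\|_\infty\E{|\Theta_{\ell-1}-\bar\theta|}\to0.
\]
The joint laws are tight by the moment bound, and every limit point satisfies the balance equations of $G_2$. That chain has bounded rates and can always reach its empty state, so the limit point is $\pi\otimes\pi$. This completes the induction. The moment bound also gives uniform integrability, so $\E{N_j}$ converges to the mean under $\pi$, which is at most $8K$.
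\end{proof}

\begin{theorem}
\label{thm:upper}
Assume (\ref{eq:window}). There is an absolute constant $C$ such that the following hold for all sufficiently large $k_F$, depending on $r$, $m$, and $\alpha$.
\begin{enumerate}
\item[(a)] If $m\ge\ln^2r$, some balanced policy with four queries, of at most two fast and two slow servers, has $\E{T}\le C\Phi$.
\item[(b)] Some balanced policy with three queries, of at most two fast servers and one slow server, has $\E{T}\le C(r^{2/3}+m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For bounded $r$, both claims follow from (\ref{eq:random}) with $\xi=1/(2r)$. So assume that $r$ is large.

(a) Fix a positive $y\in J$. Theorem~\ref{thm:sym} covers the term $1/y$ in the definition of $\Phi$, so we need only attain $C\left((r/y)^{1/4}+r(\alpha-1+y)\right)$. Let
\[
\xi=\max\left\{\frac y{12},\frac{\ln^2r}{8r}\right\}\le\frac m{8r}.
\]
Then $(r/\xi)^{1/4}\le2(r/y)^{1/4}$ and $r(\alpha-1+\xi)^+\le r(\alpha-1+y)+\ln^2r$. Since $\ln^2r\le C(r/y)^{1/4}$, it suffices to attain
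\begin{equation}
\label{eq:target}
\E{T}\le C\left((r/\xi)^{1/4}+r(\alpha-1+\xi)^+\right).
\end{equation}
Choose
\[
n=\left\lceil400\sqrt{\xi r}\right\rceil,\qquad u=\frac1{12n},\qquad K=10^4\sqrt{r/n}.
\]
Conditions (\ref{eq:params}) hold when $n^3/r$ is below a small absolute constant. They therefore hold when $\xi\le c_0r^{-1/3}$, for a suitable absolute $c_0>0$. If $\xi>c_0r^{-1/3}$, then $1/\xi\le C(r/\xi)^{1/4}$, and random routing attains (\ref{eq:target}) by (\ref{eq:random}).

Otherwise we use the flag policy. For large $r$ we have $128\ln r\le n\le401\sqrt{\xi r}$, so Lemma~\ref{lem:station} gives
\[
X\le\frac{72n^2}{10^8r}+\frac1r<\xi.
\]
A station uses $2n\le802\sqrt{m/8}\le m/4$ slow servers, because $m\ge\ln^2r$ is large. Since $K\le C(r/\xi)^{1/4}$, Lemma~\ref{lem:layers} gives (\ref{eq:target}).

(b) Take $n=1$, $u=3r^{-1/3}$, and $K=ur=3r^{2/3}$. Then (\ref{eq:params}) holds and $\gamma=0$, so a station uses one slow server. Lemma~\ref{lem:station} gives $X\le6/(27r)$. Apply Lemma~\ref{lem:layers} with $\xi=1/(2r)$, noting that $r(\alpha-1+\xi)^+\le m$.
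\end{proof}

\section{Comparing the Policy Classes}
\label{sec:comparison}

Fix $d\ge4$, and assume (\ref{eq:window}) and $m\ge\ln^2r$. By Theorems~\ref{thm:sym}--\ref{thm:upper}, the optimal mean response time in a large system is $\Theta(\Psym)$ over symmetric policies and $\Theta(\Phi)$ over balanced policies. At $\alpha=1$ we have $J=[0,m/r]$, and the two infima are attained up to constants at $y=\min\{m/r,r^{-1/2}\}$ and $y=\min\{m/r,r^{-3/5}\}$. This gives
\[
\Psym=\Theta\left(\max\{r/m,\ r^{1/2}\}\right),\qquad\Phi=\Theta\left(\max\{r^{1/2}m^{-1/4},\ r^{2/5}\}\right).
\]
Table~\ref{tab:orders} lists the resulting orders.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Slow servers per fast server & Best symmetric policy & Best balanced policy\\
\hline
$m\ge4$ fixed & $\Theta(r)$ & $\Omega(r^{1/2})$ and $O(r^{2/3})$\\
$\ln^2r\le m\le r^{2/5}$ & $\Theta(r/m)$ & $\Theta(r^{1/2}m^{-1/4})$\\
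$r^{2/5}\le m\le r^{1/2}$ & $\Theta(r/m)$ & $\Theta(r^{2/5})$\\
$r^{1/2}\le m\le r$ & $\Theta(r^{1/2})$ & $\Theta(r^{2/5})$\\
\hline
\end{tabular}
\caption{Mean response time, in fast service times, for $\alpha=1$, fixed $d\ge4$, and large $k_F$. The middle column is a lower bound for JIQ-($d_F,d_S$) under every choice of its routing probabilities.}
\label{tab:orders}
\end{table}

The separation does not require the system as a whole to be heavily loaded. When $m=r$, the case $\alpha=1$ is a system at load $\lambda=1/2$, and the gain is of order $r^{1/10}$. When $m$ is about $\ln^2r$, the gain is $r^{1/2-o(1)}$.

The separation does require the arrival rate to be near the fast capacity. If $1-\alpha\ge r^{-1/3}$, then $1/y\le(r/y)^{1/4}$ throughout $J$, so $\Phi=\Psym$. If $r(\alpha-1)\ge\max\{r/m,r^{1/2}\}$, then both quantities have order $r(\alpha-1)$. In these two ranges, no balanced policy beats the best symmetric one by more than a constant factor.

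\section{Conclusion}
\label{sec:conclusion}

A stateless dispatcher in a heterogeneous system can store information in its slow servers. Near the load at which the fast servers saturate, this improves on JIQ-($d_F,d_S$), and on every other symmetric idle/busy policy, by a power of the speed ratio. The gain is limited by the rate at which slow servers can be rewritten. Among balanced policies under (\ref{eq:window}), two queries give no improvement in order, three can give a polynomial improvement, and four are order-optimal once $m\ge\ln^2r$.

Our constants are large, and we make no claim that the flag policy helps at the speed ratios evaluated in~\cite{gardner}. For fixed $m$, we have located the optimal exponent only between $1/2$ and $2/3$. Our lower bound uses balance in (\ref{eq:error}), and we do not know whether a few heavily queried fast servers could serve as a faster memory. Finally, (\ref{eq:window}) keeps the slow servers away from saturation, so that some are idle and available for writing. How much they can store when they too are almost always busy remains open.

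\end{document}
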